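\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathrel{R}}

\title{A Short Proof of the Invariant Extension Theorem for Commutative Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caradonna and Chambers proved that if a commutative family of transformations preserves the weak and the strict comparisons of an acyclic relation, then the relation extends to an invariant weak order. We give a one-page proof of their theorem, using nothing beyond Zorn's Lemma. A single lemma, with no case distinctions, yields both the completeness and the two-way invariance of the extension.
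\end{abstract}

\section{Introduction}

This note gives a short proof of the main theorem of \citet{cc2023}. Suppose that a binary relation on a set $X$ has no cycle containing a strict comparison, and that its weak and strict comparisons are preserved by a family $\M$ of commuting maps $X\to X$. The theorem asserts that the relation extends to a weak order $\succeq^*$ for which $x\succeq^* y\iff\omega(x)\succeq^*\omega(y)$ whenever $\omega\in\M$. The maps need not be injective or surjective, and $X$ and $\M$ may be of any cardinality. \medskip

As usual, we take a maximal relation and ask what prevents us from adding one more comparison. Two choices keep the argument short. First, we maximize with respect to inclusion and protect only the strict comparisons of the \emph{original} relation. We then only ever add a weak comparison, and never have to decide whether it should be strict or an indifference. Second, we record the obstruction to adding a comparison as a \emph{periodic sequence} in $\M$. Two such sequences can be composed term by term, without inverses. This gives completeness, and the special case of a constant sequence gives the backward direction of invariance.

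\subsection{Related Literature}

Extension by way of a maximal relation goes back to \citet{szpilrajn1930}. For $\M=\{\mathrm{id}\}$, the theorem is the classical one associated with \citet{richter1966}, \citet{hansson1968} and \citet{suzumura1976}. \citet{demuynck2009} treats monotone and homothetic preorders. \medskip

The proof in \citet{cc2023} has three lemmas. One handles transitive closures, and another constructs an extension that is invariant in both directions. The third considers the three ways of ranking an unranked pair and extracts a cycle from each. It encodes these cycles by exponent vectors, sorts the steps of the indifference cycle into four classes, and reassembles them in two cases. The idea of alternating the steps of two opposed cycles appears there, and we use it. We dispense with the indifference cycle, the exponent vectors, the cases, and the separate construction for two-way invariance. \medskip

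The closest earlier argument is that of \citet{pruss2014}, whose Theorem~2 is the special case of a preorder and an abelian \emph{group}. He writes $x\leq_G y$ if $x\leq g_iy$ for some $g_1,\ldots,g_n$ whose product is the identity. He identifies this relation as the obstruction to adding a comparison, and combines two opposed obstructions by multiplication. The loops defined below are an inverse-free form of his relation.\footnote{In a group, a periodic sequence $(\alpha_i)$ gives the elements $g_i=\alpha_i^{-1}\alpha_{i+1}$, whose product over a period is the identity.} Pruss first proves a theorem on linear orders, under a condition on finite orbits. He then reaches preorders through two quotients and two further lemmas. The proof below needs neither the linear-order theorem nor the quotients, and covers monoids directly. \medskip

\citet[Theorem~1]{cc2024} state a version for revealed preference data, in which the strict relation need not be the asymmetric part of the weak one. Our argument applies to that version as well.\footnote{See the remark ending the Appendix. The comparison of proofs above is with \citet{cc2023} and \citet{pruss2014}; we have not examined the proof given in the 2024 paper.} On a different question, \citet{dms2026} describe all the total preorders compatible with a finitely generated commutative monoid.

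\section{Commutative Families}

We use the terminology of \citet{cc2023}. A \emph{commutative family} on a set $X$ is a set $\M$ of pairwise commuting maps $X\to X$ that contains the identity and is closed under composition. We abbreviate $\omega(x)$ to $\omega x$, and $\omega\circ\omega'$ to $\omega\omega'$. \medskip

Given a binary relation $\succeq$ on $X$, write $x\succ y$ if $x\succeq y$ holds and $y\succeq x$ does not. The relation is \emph{$\M$-coherent} if
\[
x\succeq y\implies \omega x\succeq\omega y
\qquad\text{and}\qquad
x\succ y\implies \omega x\succ\omega y
\]
for all $x,y\in X$ and $\omega\in\M$. It is \emph{strongly $\M$-coherent} if both implications are equivalences. It is \emph{acyclic} if $x_1\succeq\cdots\succeq x_k\succ x_1$ never holds for distinct $x_1,\ldots,x_k$ with $k\geq2$. \medskip

A \emph{preorder} is a reflexive and transitive relation. It is a \emph{weak order} if it is also complete, that is, if it relates any two alternatives in at least one direction. Finally, $\succeq^*$ \emph{extends} $\succeq$ if $x\succeq y$ implies $x\succeq^*y$, and $x\succ y$ implies $x\succ^*y$.

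\begin{theorem}[Caradonna and Chambers]\label{thm:main}
If $\M$ is a commutative family on $X$, then every acyclic, $\M$-coherent binary relation on $X$ extends to a strongly $\M$-coherent weak order.
\end{theorem}

The proof is in the Appendix, and rests on the following notion. For a relation $R$ on $X$, an \emph{$R$-loop for $(x,y)$} is a periodic sequence $\alpha_1,\alpha_2,\ldots$ in $\M$ such that
\[
\alpha_i x\R\alpha_{i+1}y\qquad\text{for all }i\geq1.
\]
Here periodic means that, for some $n\geq1$, we have $\alpha_{i+n}=\alpha_i$ for all $i\geq1$.

\begin{example}
If $\omega x\R\omega y$ for some $\omega\in\M$, then the constant sequence $\omega,\omega,\ldots$ is an $R$-loop for $(x,y)$.
\end{example}

\begin{example}
In Example~4 of \citet{cc2023}, $X=\{a,b\}\times\mathbb{Z}$, the family is generated by the delay $m(c,t)=(c,t+1)$, and $(a,t)\succ(b,t\pm1)$ for all $t$. The alternatives $x=(a,0)$ and $y=(b,0)$ are unranked. However, $x\succ my$ and $mx\succ y$, so $\mathrm{id},m,\mathrm{id},m,\ldots$ is a $\succeq$-loop for $(x,y)$.
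\end{example}

\subsection{Counterfactual Predictions}

Loops identify exactly the weak comparisons that all coherent weak order extensions share. This consequence of Theorem~\ref{thm:main} explains the definition, but plays no part in the proof of the theorem.\footnote{It is the analogue, for monoids and weak orders, of Corollary~1 of \citet{pruss2014}. \citet{cc2024} characterize such predictions for arbitrary families.} Let $\succeq^T$ denote the reflexive and transitive closure of $\succeq$.

\begin{corollary}
Suppose that $\M$ is a commutative family and that $\succeq$ is acyclic and $\M$-coherent. Then $w\succeq^*z$ for every $\M$-coherent weak order $\succeq^*$ extending $\succeq$ if and only if $(w,z)$ has a $\succeq^T$-loop.
\end{corollary}

\begin{proof}
Let $(\beta_i)$ be such a loop. If such an extension had $z\succ^*w$, then $\beta_iz\succ^*\beta_iw\succeq^*\beta_{i+1}z$ for all $i$, which is impossible for a periodic sequence.

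Conversely, suppose there is no such loop, and form $\succeq'$ by adding to $\succeq$ all pairs $(\omega z,\omega w)$ with $\omega\in\M$. No added pair lies on a closed $\succeq'$-chain. Indeed, if the added pairs on such a chain were $(\beta_1z,\beta_1w),\ldots,(\beta_nz,\beta_nw)$, in order, then $\beta_iw\succeq^T\beta_{i+1}z$ with indices modulo $n$, giving a loop. It follows that $\succ'$ consists of $\succ$ together with the added pairs, and that $\succeq'$ is an acyclic, $\M$-coherent extension of $\succeq$. Theorem~\ref{thm:main}, applied to $\succeq'$, yields an $\M$-coherent weak order extension with $z\succ^*w$.
\end{proof}

\section{Conclusion}

Commutativity serves one purpose in the proof: it lets us compose a loop for $(z,w)$ with a loop for $(w,z)$, term by term. Without it, an acyclic relation can have loops of strict comparisons in both directions, and then no coherent weak order extends it. This is what happens for the consumption streams in Example~1 of \citet{cc2024}.

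\appendix
\section{Proof of Theorem~\ref{thm:main}}

Fix a commutative family $\M$ and an acyclic, $\M$-coherent relation $\succeq$. Throughout, $\succ$ is the strict part of this fixed relation. Call a preorder $R$ on $X$ \emph{admissible} if:
\begin{enumerate}
\item[(i)] $x\succeq y$ implies $x\R y$;
\item[(ii)] $x\R y$ implies $\omega x\R\omega y$ for all $\omega\in\M$;
\item[(iii)] there are no $u,v$ with $u\succ v$ and $v\R u$.
\end{enumerate}

\begin{lemma}\label{lem:loop}
Let $R$ be maximal under inclusion among admissible preorders. If $w\R z$ fails, then $(z,w)$ has an $R$-loop and $(w,z)$ has none.
\end{lemma}

\begin{proof}
Add to $R$ all pairs $(\omega w,\omega z)$ with $\omega\in\M$, and take the transitive closure. The result is a preorder that contains $(w,z)$ and satisfies (i). It satisfies (ii) because each member of $\M$ maps $R$-pairs to $R$-pairs and added pairs to added pairs. By maximality it violates (iii). So for some $u\succ v$ there is a chain from $v$ to $u$ made of $R$-pairs and added pairs. At least one added pair occurs, since $R$ is a preorder satisfying (iii). Let the added pairs be $(\alpha_1w,\alpha_1z),\ldots,(\alpha_nw,\alpha_nz)$, in order. As $R$ is reflexive and transitive,
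\begin{equation}\label{eq:chain}
v\R\alpha_1w,\qquad
\alpha_iz\R\alpha_{i+1}w\quad(1\leq i<n),\qquad
\alpha_nz\R u.
\end{equation}
By (i) we have $u\R v$, and hence $\alpha_nz\R\alpha_1w$. Repeating $\alpha_1,\ldots,\alpha_n$ periodically therefore gives an $R$-loop $(\alpha_i)$ for $(z,w)$. \medskip

Suppose that $(\beta_i)$ is an $R$-loop for $(w,z)$, of period $k$, and put $N=nk$. Apply $\alpha_i$ to $\beta_iw\R\beta_{i+1}z$, and apply $\beta_{i+1}$ to $\alpha_iz\R\alpha_{i+1}w$. By (ii) and commutativity,
\[
\alpha_i\beta_iw\;\R\;\alpha_i\beta_{i+1}z\;\R\;\alpha_{i+1}\beta_{i+1}w
\qquad\text{for all }i\geq1.
\]
These comparisons lead from $\alpha_1\beta_1w$ to $\alpha_N\beta_{N+1}z=\alpha_n\beta_1z$. Applying $\beta_1$ to the first and last comparisons in \eqref{eq:chain}, we conclude that
\[
\beta_1v\;\R\;\alpha_1\beta_1w\;\R\;\alpha_n\beta_1z\;\R\;\beta_1u.
\]
But $\beta_1u\succ\beta_1v$, because $\succeq$ is $\M$-coherent. This contradicts (iii).
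\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The reflexive and transitive closure of $\succeq$ satisfies (i), and satisfies (ii) by coherency. It satisfies (iii) by acyclicity: if $u\succ v$, then $u\neq v$, and a shortest $\succeq$-chain from $v$ to $u$ would have distinct terms and so form a forbidden cycle. Thus an admissible preorder exists. The union of a nonempty nested family of admissible preorders is admissible, so Zorn's Lemma provides a maximal one, $R$. By (i) and (iii), $R$ extends $\succeq$. \medskip

Lemma~\ref{lem:loop} shows that $x\R y$ whenever $(x,y)$ has an $R$-loop. If $w\R z$ fails, the lemma also gives an $R$-loop for $(z,w)$, so $z\R w$. Hence $R$ is complete. \medskip

If $\omega x\R\omega y$, then $\omega,\omega,\ldots$ is an $R$-loop for $(x,y)$, so $x\R y$. With (ii), this gives $x\R y\iff\omega x\R\omega y$. Using this equivalence for both $(x,y)$ and $(y,x)$ gives the same equivalence for the strict part of $R$. Hence $R$ is strongly $\M$-coherent.
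\end{proof}

\begin{remark}
The argument needs only three properties of $\succ$: it is contained in $\succeq$, it is preserved by $\M$, and $u\succ v$ excludes $v\succeq^Tu$. It therefore applies when $\succ$ is any relation with these properties, which gives the sufficiency direction of Theorem~1 of \citet{cc2024}.
\end{remark}

\end{document}
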